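\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ivr}[1]{\boldsymbol{#1}}
\newcommand{\Ss}{\Sigma}
\newcommand{\Ssunb}{\Sigma_{unb}}
\newcommand{\Ssker}{\Sigma_{ker}}
\newcommand{\Ssae}{\Sigma^{AE}}
\newcommand{\Ssaeunb}{\Sigma^{AE}_{unb}}
\newcommand{\Ssaeker}{\Sigma^{AE}_{ker}}
\newcommand{\mmid}{;\,}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\begin{document}
\pagestyle{headings}

\title{On the exact shape of solution sets, kernels and unbounded directions of linear interval parametric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Solution sets, kernels and unbounded directions}
\institute{}
\maketitle

\begin{abstract}
We ask which sets are solution sets of linear systems whose coefficients depend linearly on interval parameters, and what the kernel says about their unbounded directions. If the number of equations is not restricted, the solution sets are exactly the closed semialgebraic sets; no auxiliary unknowns are needed. The kernel can be any closed symmetric semialgebraic cone containing the asymptotic cone of the solution set, and for a suitable solution set the unbounded directions form any prescribed semialgebraic subcone of the kernel. We also give exact descriptions for systems of the first class and, up to added zero coordinates, for square systems that are nonsingular inside the parameter box and lose rank at most one on its boundary. Finally, a range condition characterizes the dependency structures for which, whatever the data and the appended exact equations, the kernel of a solvable system is the closure of its unbounded directions for all but finitely many scalings of the radii. This characterization extends to AE solutions.
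\end{abstract}

\section{Introduction}

When the data of a linear system are driven by parameters known only within intervals, a set of possible solutions takes the place of a single one. Before trying to enclose this set, one would like to know what it can look like, and whether the matrix alone tells us in which directions it runs to infinity. This paper deals with both questions. We first fix the notation.

\subsubsection*{Intervals and cones.}
A box $\ivr{p}=(\ivr{p}_1,\dots,\ivr{p}_K)$ is a product of compact intervals, with midpoint $p^c$ and radius $p^\Delta$. The intervals have positive width unless we say otherwise. A \emph{cone} is a set that contains $0$ and all nonnegative multiples of its elements. It need not be convex or closed, and it is \emph{symmetric} if $C=-C$. We use the maximum norm and write $\Sph$ for its unit sphere, the boundary of the cube. A set is \emph{semialgebraic} if it is described by a finite Boolean combination of polynomial inequalities. The \emph{asymptotic cone} of $S\subseteq\R^n$ is the closed cone
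$$
S^\infty=\{0\}\cup\{\lim\lambda_ix^i\mmid x^i\in S,\ \lambda_i\to0^+\}.
$$

\subsubsection*{Linear interval parametric system.}
By a \emph{system} we mean a family
\begin{align}\label{sys}
A(p)x=b(p),\quad p\in\ivr{p},
\end{align}
where
$$
A(p)=A^{(0)}+\sum_{k=1}^Kp_kA^{(k)}\in\R^{m\times n},\quad
b(p)=b^{(0)}+\sum_{k=1}^Kp_kb^{(k)}\in\R^m.
$$
Each of its members is a \emph{realization}. The \emph{solution set} of the system is
$$
\Ss=\{x\in\R^n\mmid \exists p\in\ivr{p}: A(p)x=b(p)\},
$$
and the system is \emph{solvable} if $\Ss\neq\emptyset$.

Alefeld, Kreinovich and Mayer~\cite{AKM98} proved that arbitrary semialgebraic sets arise as \emph{projections} of solution sets of systems with dependent coefficients; see also~\cite{AKMH01}. Solution sets of particular classes were described in \cite{AKM03,Hla08,OetPra64,Pop09,Pop14}, and general descriptions by inequalities appear in \cite{Hla12,Pop12}. As far as we know, it has not been determined which sets are themselves solution sets.

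\subsubsection*{Unbounded directions.}
Following Hlad\'{\i}k~\cite{Hla20}, we define the set of \emph{unbounded directions} and the \emph{kernel} as
\begin{align*}
\Ssunb&=\{y\in\R^n\mmid \exists x\in\Ss\ \forall\alpha\geq0: x+\alpha y\in\Ss\},\\
\Ssker&=\{y\in\R^n\mmid \exists p\in\ivr{p}: A(p)y=0\}.
\end{align*}
He proved $\Ssunb\subseteq\Ssker$ and asked for classes of systems in which equality holds. For nonempty tolerable solution sets it does, by results of Sharaya~\cite{Sha05}, Popova~\cite{Pop15} and Hlad\'{\i}k~\cite{Hla20}. For ordinary square interval systems with a singular realization, Jansson~\cite{Jan97} showed that every connected component of $\Ss$ is unbounded.

It is also stated in \cite{Hla20} that solvable systems satisfy $\inter\Ssker\subseteq\inter\Ssunb$ (Theorems~3 and~6 there), and that $\Ssker=\Ssunb$ for solvable ordinary interval systems and a somewhat larger class (Propositions~1 and~2 there). These four statements do not hold as formulated.

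\begin{example}\label{exBasic}
For the equation $px=1$, $p\in[0,1]$, we have $\Ss=[1,\infty)$, $\Ssunb=[0,\infty)$ and $\Ssker=\R$.
\end{example}

Thus the true relation between the two cones remains to be found even for the simplest classes.

\subsubsection*{Road map.}
Section~\ref{sGen} contains the main results. For systems with any number of equations, Theorem~\ref{thmShape} lists all pairs $(\Ss,\Ssker)$, and Theorem~\ref{thmTriple} lists all triples $(\Ssunb,\Ss^\infty,\Ssker)$ of solvable systems. Section~\ref{sSpec} treats systems of the first class and square systems at the onset of singularity. It then characterizes the dependency structures for which the kernel does determine the unbounded directions, up to closure and finitely many exceptional scalings of the radii. Section~\ref{sAE} deals with AE solutions.

\section{General results}\label{sGen}

We use three standard facts of real algebraic geometry \cite[Chap.~2]{BCR98}.
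\begin{enumerate}[(F1)]
\item (Tarski--Seidenberg.) A set defined from semialgebraic sets by a first-order formula is semialgebraic.
\item (Finiteness theorem.) A closed semialgebraic set is a finite union of sets of the form $\{u\mmid f_1(u)\geq0,\dots,f_r(u)\geq0\}$, where the $f_j$ are polynomials.
\item A nonempty semialgebraic set $X\subseteq\R^n$ satisfies $\dim(\cl X\setminus X)<\dim X=\dim\cl X$. It has empty interior if and only if $\dim X<n$.
\end{enumerate}

\begin{theorem}\label{thmShape}
Let $S,C\subseteq\R^n$. There is a system in $n$ unknowns with $\Ss=S$ and $\Ssker=C$ if and only if $S$ is a closed semialgebraic set, $C$ is a closed symmetric semialgebraic cone, and $S^\infty\subseteq C$. The system can be chosen so that each parameter occurs in at most two columns of $(A(p)\mid b(p))$.
\end{theorem}

Taking $C=\R^n$, we see that every closed semialgebraic set is a solution set. The idea is to let the parameters, rather than new unknowns, store intermediate results. For instance, the system
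$$
x_1=p_1,\quad x_2=p_2,\quad p_1x_1+p_2x_2=p_3,\qquad p_1,p_2\in[-1,1],\ p_3\in[0,1],
$$
describes the Euclidean unit disc. To handle unions, unbounded sets and the kernel with bounded parameters, we work with cones and normalize on the facets of the cube. The construction borrows the linearization of monomials from polynomial optimization~\cite{SheTun92}, and the weighting of alternatives from disjunctive programming~\cite{Bal98}.

A \emph{piece} is a set $F_a=\{u\in\R^N\mmid f_{a,j}(u)\geq0\ \forall j\}$, given by finitely many polynomials, that is contained in a facet $\{u\in\Sph\mmid \ell_a(u)=1\}$ of the cube. Here $\ell_a$ is a coordinate function or its negative.

\begin{lemma}\label{lemPieces}
Let $U\subseteq P\subseteq\R^N$ be semialgebraic cones, with $P$ closed. There are finitely many pieces $F_a$ and polynomials $h_a$, nonnegative on $F_a$, such that
$$
P\cap\Sph=\bigcup_aF_a,\qquad U\cap\Sph=\bigcup_a\{u\in F_a\mmid h_a(u)>0\}.
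$$
\end{lemma}

\begin{proof}
By (F2), applied on each facet, $P\cap\Sph$ is a finite union of pieces $G$. Include each of them with $h=0$. The set $U$ is a finite union of sets $\{f=0,\,g_1>0,\dots,g_r>0\}$. For each of these and each $G$, include the piece $G\cap\{f=0,\,g_1\geq0,\dots,g_r\geq0\}$ with $h=g_1\cdots g_r$.
\qed
\end{proof}

Fix such pieces. Let $d\geq2$ exceed the degrees of all $f_{a,j}$ and $h_a$, and let $R>0$ bound all $f_{a,j}$ on $\Sph$ from above. With multi-indices $\mu$, we introduce the parameters
$$
t_{a,0}\in[0,1],\qquad t_{a,\mu}\in[-1,1]\ \ (1\leq|\mu|\leq d),\qquad s_{a,j}\in[0,R].
$$
We write $t$ for the vector of all of them and $\ivr{t}$ for their box. For a polynomial $f=\sum_\mu f_\mu u^\mu$ of degree less than $d$, put $L_a(f)=\sum_\mu f_\mu t_{a,\mu}$, which is a linear form in~$t$. Let $B(t)z=0$ be the following system in $z\in\R^N$:
\begin{subequations}\label{sysB}
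\begin{align}
t_{a,\mu}z_i&=t_{a,\mu+e_i}\ell_a(z)&&\text{for all $a$, $i$ and $|\mu|<d$},\label{sysB1}\\
\big(L_a(f_{a,j})-s_{a,j}\big)\ell_a(z)&=0&&\text{for all $a$, $j$},\label{sysB2}\\
\textstyle\sum_at_{a,e_i}\ell_a(z)&=z_i&&\text{for all $i$}.\label{sysB3}
\end{align}
\end{subequations}
The entries of $B(t)$ are affine in $t$.

\begin{lemma}\label{lemB}
The kernel of \eqref{sysB} is $P\cup(-P)$. More precisely, the following holds, with $f$ ranging over the polynomials of degree less than $d$.
\begin{enumerate}[(i)]
\item For $u\in F_a$ there is $t\in\ivr{t}$ such that $B(t)u=0$, $L_a(f)=f(u)$, and $L_{a'}(f)=0$ for $a'\neq a$.
\item Let $t\in\ivr{t}$, $z\in\Sph$ and $B(t)z=0$. Put $\lambda_a=t_{a,0}$ and $\mathcal{I}=\{a\mmid\lambda_a>0\}$. Then $\sum_{a\in\mathcal{I}}\lambda_a=1$ and $\ker B(t)=\R z$. For $a\in\mathcal{I}$ there is $u^a\in F_a\cap\{z,-z\}$ with $L_a(f)=\lambda_af(u^a)$, and for $a\notin\mathcal{I}$ we have $L_a(f)=0$.
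\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $t_{a,\mu}=u^\mu$ and $s_{a,j}=f_{a,j}(u)$, and set all other parameters to zero. These values lie in $\ivr{t}$, and \eqref{sysB} holds because $\ell_a(u)=1$.

(ii) If $\ell_a(z)=0$, then \eqref{sysB1}, used with an index $i$ such that $z_i\neq0$, gives $t_{a,\mu}=0$ for $|\mu|<d$. If $\ell_a(z)\neq0$, put $u^a=z/\ell_a(z)$. Then \eqref{sysB1} gives $t_{a,\mu}=\lambda_a(u^a)^\mu$ by induction on $|\mu|$. This proves the formulas for $L_a(f)$, and it shows that $\ell_a(z)\neq0$ for $a\in\mathcal{I}$.

For $a\in\mathcal{I}$, equation \eqref{sysB2} reads $\lambda_af_{a,j}(u^a)=s_{a,j}\geq0$. Hence $u^a\in F_a\subseteq\Sph$, and so $u^a=\pm z$. By \eqref{sysB1} with $\mu=0$, equation \eqref{sysB3} says $\sum_a\lambda_az=z$, whence $\sum_a\lambda_a=1$. Finally, take any $a\in\mathcal{I}$. By \eqref{sysB1} with $\mu=0$, every null vector of $B(t)$ is a multiple of $(t_{a,e_i})_{i=1}^N$. Thus $\ker B(t)=\R z$.
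\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thmShape}]
For a set $S$ and a cone $C$ in $\R^n$, define
$$
Z(S,C)=\{\lambda(1,x)\mmid x\in S,\ \lambda\neq0\}\cup(\{0\}\times C)\subseteq\R^{n+1}.
$$
A system has $\Ss=S$ and $\Ssker=C$ exactly when $Z(S,C)$ is the kernel of the parametric matrix $(-b(p)\mid A(p))$.

``Only if.'' This kernel is a symmetric cone. It is closed since $\ivr{p}$ is compact, and semialgebraic by (F1). Its sections $S$ and $C$ are therefore closed and semialgebraic, and $C$ is a symmetric cone. If $x^i\in S$, $\lambda_i\to0^+$ and $\lambda_ix^i\to y$, then $\lambda_i(1,x^i)\to(0,y)$, so $y\in C$.

``If.'' The set $Z=Z(S,C)$ is a symmetric semialgebraic cone. It is also closed. Indeed, a limit of points $\lambda_i(1,x^i)$ with a nonzero first entry lies in $Z$ because $S$ is closed, and a limit $(0,y)$ has $y\in S^\infty\cup(-S^\infty)\subseteq C$. Lemmas~\ref{lemPieces} and~\ref{lemB} with $U=P=Z$ give a matrix $B(t)$ with kernel $Z$. Writing $B(t)=(-b(t)\mid A(t))$ gives the desired system.

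For the last claim, introduce parameters $t'_{a,\mu,i}\in[-1,1]$ and replace \eqref{sysB1} by
$$
t'_{a,\mu,i}z_i=t_{a,\mu+e_i}\ell_a(z),\qquad (t'_{a,\mu,i}-t_{a,\mu})\ell_a(z)=0.
$$
Now $t_{a,\mu}$ and $s_{a,j}$ occur only in the column selected by $\ell_a$, and $t'_{a,\mu,i}$ only in that column and in column $i$. A solution of \eqref{sysB} solves the new system with $t'_{a,\mu,i}=t_{a,\mu}$. Conversely, let $z$ solve the new system. Then \eqref{sysB1} holds for every $a$ with $\ell_a(z)\neq0$. For the other $a$, reset $t_{a,\mu}$ and $s_{a,j}$ to zero. This makes \eqref{sysB1} true and does not affect \eqref{sysB2} or \eqref{sysB3}. So the kernel is unchanged.
\qed
\end{proof}

We can now list all relations between the three cones that describe a system at infinity.

\begin{theorem}\label{thmTriple}
Let $U,P,C\subseteq\R^n$. There is a solvable system in $n$ unknowns with
$$
\Ssunb=U,\qquad \Ss^\infty=P,\qquad \Ssker=C
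$$
if and only if $U\subseteq P\subseteq C$ are semialgebraic cones, $P$ and $C$ are closed, $C$ is symmetric, and $P\setminus U$ has empty interior.
\end{theorem}

\begin{proof}
``Only if.'' Since $(x+\alpha y)/\alpha\to y$ as $\alpha\to\infty$, we have $U\subseteq P$. By (F1) and Theorem~\ref{thmShape}, only the last property needs a proof. In the half-space $H=(0,\infty)\times\R^n$ consider $T=\{(\lambda,y)\in H\mmid y/\lambda\in\Ss\}$, and let $\Gamma$ be the boundary of $T$ relative to $H$. By (F3), applied to $T$ and to its complement, $\dim\Gamma\leq n$. By (F3) again, $E=\{y\mmid(0,y)\in\cl\Gamma\}$ has dimension less than $n$.

Let $y\in P\setminus E$. A small ball around $(0,y)$ intersects $H$ in a connected set that meets $T$ and avoids $\Gamma$. This set lies in $T$, so $\alpha y\in\Ss$ for all large $\alpha$. Hence $P\setminus U\subseteq E$.

``If.'' By Theorem~\ref{thmShape}, it suffices to find a nonempty closed semialgebraic set $S$ with asymptotic cone $P$ and unbounded directions $U$. Take $F_a,h_a$ from Lemma~\ref{lemPieces} and put
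$$
S_a=\{ru\mmid u\in F_a,\ r\,h_a(u)^2\geq1\}.
$$
If $P\neq U$, put $D=\cl(P\setminus U)$, let $\delta(u)$ be the distance of $u$ from $D\cap\Sph$, and define
$$
S_*=\{ru\mmid u\in\Sph,\ r\,\delta(u)^2=1\}.
$$
If $P=U$, put $D=\{0\}$ and $S_*=\emptyset$. These sets are semialgebraic. The functions $h_a$ and $\delta$ are continuous and bounded on $\Sph$, so $S_a$ and $S_*$ stay away from the origin and are closed. Let $S=\{0\}\cup S_*\cup\bigcup_aS_a$.

Each $S_a$ lies in $U$. Each $u\in U\cap\Sph$ satisfies $ru\in S_a$ for some $a$ and all large $r$. So all elements of $U$ are unbounded directions of $S$, and $\bigcup_aS_a$ has asymptotic cone $\cl U$. Clearly $S_*^\infty\subseteq D$. The cone $D$ has empty interior by (F3), so each $u\in D\cap\Sph$ is a limit of points $u^i\in\Sph\setminus D$. The points $\delta(u^i)^{-2}u^i$ lie in $S_*$, which shows $S_*^\infty=D$. Therefore $S^\infty=\cl U\cup D=P$.

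Finally, suppose that $u\in\Sph$ and $x+\alpha u\in S$ for all $\alpha\geq0$. One of the sets $S_a$, $S_*$ contains points $x+\alpha_iu=r_iu^i$ with $u^i\in\Sph$ and $r_i\to\infty$. Since $|\alpha_i-r_i|\leq\|x\|$, we have $\|u^i-u\|\leq2\|x\|/r_i$. Consequently, every Lipschitz function $g$ on $\Sph$ satisfies
\begin{align}\label{eqLip}
g(u)=0\quad\Rightarrow\quad r_i\,g(u^i)^2\to0.
\end{align}
If the points lie in $S_*$, then $\delta(u)=\lim\delta(u^i)=0$, and \eqref{eqLip} contradicts $r_i\delta(u^i)^2=1$. So they lie in some $S_a$. Then $u\in F_a$, and $h_a(u)\neq0$ by \eqref{eqLip}. Thus $u\in U$.
\qed
\end{proof}

The choice $P=\cl U$ is always admissible by (F3), and it gives the following.

\begin{corollary}\label{corPair}
The pairs $(\Ssunb,\Ssker)$ of solvable systems in $n$ unknowns are exactly the pairs $U\subseteq C$ of semialgebraic cones in $\R^n$ with $C$ closed and symmetric.
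\end{corollary}

So the inclusion $\Ssunb\subseteq\Ssker$ is the only link between the two cones that is valid for all solvable systems. A statement about interiors survives once the kernel is replaced by the asymptotic cone: the set $\Ss^\infty\setminus\Ssunb$ has empty interior.

\section{Special cases}\label{sSpec}

\subsection{Parametric systems of the first class}

A system is of the \emph{first class}~\cite{Pop09} if each parameter occurs in at most one equation. Such systems, and more generally those with rank-one dependencies, are known to have solution sets with piecewise linear boundary~\cite{Pop09,Pop14}. We prove the converse, together with a description of the possible kernels. It follows that the two columns in Theorem~\ref{thmShape} cannot be reduced to one.

\begin{theorem}\label{thmFirst}
For $S,C\subseteq\R^n$ the following are equivalent.
\begin{enumerate}[(i)]
\item $(S,C)=(\Ss,\Ssker)$ for a system of the first class.
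\item $(S,C)=(\Ss,\Ssker)$ for a system in which $(A^{(k)}\mid b^{(k)})$ has rank at most one for every $k\geq1$.
\item $S$ is a finite union of convex polyhedra, $C$ is a symmetric cone that is a finite union of convex polyhedral cones, and $S^\infty\subseteq C$.
\end{enumerate}
For these systems, $\Ssunb=\Ss^\infty$ provided $\Ss\neq\emptyset$.
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iii). Write $M(p)=(-b(p)\mid A(p))$ and $(-b^{(k)}\mid A^{(k)})=v_kw_k^T$. Then $z\in Z(S,C)$ if and only if there are numbers $\sigma_k$ such that
$$
M(p^c)z+\sum_k\sigma_kv_k=0,\qquad |\sigma_k|\leq p_k^\Delta|w_k^Tz|\quad\forall k.
$$
Once the signs of all $w_k^Tz$ are fixed, these conditions are linear in $(z,\sigma)$. So $Z(S,C)$ is a finite union of polyhedral cones. Taking sections and using Theorem~\ref{thmShape}, we get (iii).

(iii)$\Rightarrow$(i). Each nonempty polyhedron $\{x\mmid Gx\leq g\}$ in $S$ has its recession cone in $S^\infty\subseteq C$. Hence $Z=Z(S,C)$ is the union of $\{0\}\times C$ and of the cones $\pm\{(\lambda,x)\mmid\lambda\geq0,\ Gx\leq\lambda g\}$. Its complement is therefore a finite union of sets $O=\{z\mmid g_1(z)>0,\dots,g_r(z)>0\}$ with linear forms $g_j$. Put
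$$
O_i=\Big\{z\mmid g_i(z)>\sum_{j=1}^r\max\{g_i(z)-g_j(z),0\}\Big\}.
$$
On $O_i$ we have $g_i>g_i-g_j$ for every $j$, so $O_i\subseteq O$. Each $z\in O$ belongs to $O_i$ for an index $i$ minimizing $g_i(z)$. Thus $O=\bigcup_iO_i$. Consider the single equation
$$
g_i(z)-\sum_{j=1}^rp_j\big(g_i(z)-g_j(z)\big)=0,\qquad p_j\in[0,1].
$$
For fixed $z$, its left-hand side ranges over an interval. The minimum is positive exactly on $O_i$, and the maximum is negative exactly on $-O_i$. Take these equations for all $O$ and $i$, each with its own parameters. Since $Z$ is symmetric, the resulting first-class matrix has kernel $Z$.

For the last claim, $\Ssunb$ and $\Ss^\infty$ both equal the union of the recession cones of the nonempty polyhedra forming $\Ss$.
\qed
\end{proof}

\subsection{Square systems at the onset of singularity}

The systems built in Section~\ref{sGen} are in general overdetermined, and square systems obey further restrictions. Call a square system of order $n$ \emph{critical} if $A(p)$ is nonsingular for $p\in\inter\ivr{p}$ and has rank at least $n-1$ for all $p\in\ivr{p}$. This situation arises when a box is inflated around a nonsingular midpoint until singular matrices first appear, provided none of them loses rank two. Example~\ref{exBasic} is critical.

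\begin{theorem}\label{thmSquare}
\begin{enumerate}[(i)]
\item Every critical system satisfies
$$
\Ssker=\Ss^\infty\cup(-\Ss^\infty),\qquad
\Ss^\infty\cap(-\Ss^\infty)\subseteq\Ssunb\subseteq\Ss^\infty.
$$
Moreover, each nonzero $y\in\Ss^\infty\cap(-\Ss^\infty)$ is a null vector of the matrix of a solvable realization, so $\Ss$ contains a whole line with direction $y$.
\item Conversely, let $U,P\subseteq\R^n$ be semialgebraic cones such that $P$ is closed and $P\cap(-P)\subseteq U\subseteq P$. Then there is a critical system, of some order greater than $n$, with $\Ss^\infty=P\times\{0\}$ and $\Ssunb=U\times\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) After changing the sign of one equation if necessary, $\det A(p)$ is positive on $\inter\ivr{p}$ and nonnegative on $\ivr{p}$. Put $g(p)=\adj(A(p))\,b(p)$. Every solution $x$ of a realization satisfies $g(p)=\det(A(p))\,x$. If $A(p)$ is singular, its adjugate has range $\ker A(p)$ and null space $\range A(p)$. In that case $g(p)$ lies on the line $\ker A(p)$, and it vanishes exactly when the realization is solvable. We claim that, for $y\neq0$,
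\begin{align}\label{eqAsy}
y\in\Ss^\infty\quad\Leftrightarrow\quad\exists p\in\ivr{p}:\ A(p)y=0,\ \ y^Tg(p)\geq0.
\end{align}

Let $y=\lim\lambda_ix^i$, where $A(p^i)x^i=b(p^i)$ and $\lambda_i\to0^+$. We may assume $p^i\to p$, and then $A(p)y=0$. The inequalities
$$
(\lambda_ix^i)^Tg(p^i)=\lambda_i\det(A(p^i))\,(x^i)^Tx^i\geq0
$$
give $y^Tg(p)\geq0$ in the limit. Conversely, let $p$ be as in \eqref{eqAsy}. If $g(p)=0$, then $\Ss$ contains a line with direction $y$. Otherwise $g(p)$ is a positive multiple of~$y$. Take interior points $p^i\to p$ and the corresponding solutions $x^i$. Then $\det A(p^i)\to0^+$ and $\det(A(p^i))\,x^i\to g(p)$, so $y\in\Ss^\infty$. This proves \eqref{eqAsy}.

The formula for $\Ssker$ follows at once. If both $y$ and $-y$ lie in $\Ss^\infty$, then $y^Tg(p)$ takes a nonnegative and a nonpositive value on the convex set $\{p\in\ivr{p}\mmid A(p)y=0\}$. So it vanishes at some $p$ in this set. There $g(p)=0$, and the realization is solvable.

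(ii) Take $F_a$, $h_a$ and $B(t)$ from Lemmas~\ref{lemPieces} and~\ref{lemB}, with $N=n$. Define the linear maps
$$
c(t)=\sum_a(t_{a,e_1},\dots,t_{a,e_n})^T,\qquad \varphi(t)=\sum_aL_a(h_a).
$$
With parameters $t\in\ivr{t}$ and $\varepsilon,\theta\in[0,1]$, consider the square system
\begin{align}\label{sysSq}
B(t)^Tr+\varepsilon x=c(t),\quad r-B(t)x=0,\quad v=t,\quad \tau-\theta\varphi(v)=\varepsilon
\end{align}
in the unknowns $(x,r,v,\tau)$. Its first two blocks are Tikhonov-regularized normal equations, $(B(t)^TB(t)+\varepsilon I)x=c(t)$. The matrix of \eqref{sysSq} is nonsingular for $\varepsilon>0$, and for $\varepsilon=0$ its null space is $\ker B(t)\times\{0\}$. By Lemma~\ref{lemB}, the system is critical and its kernel is $(P\cup(-P))\times\{0\}$.

Suppose that $B(t)y=0$ with $y\in\Sph$. Lemma~\ref{lemB}(ii) gives
\begin{align}\label{eqC}
c(t)=\sum_{a\in\mathcal{I}}\lambda_au^a\in\ker B(t),\qquad
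\varphi(t)=\sum_{a\in\mathcal{I}}\lambda_ah_a(u^a).
\end{align}
So for $\varepsilon>0$ the solution has $x=c(t)/\varepsilon$ and $r=0$, while for $\varepsilon=0$ the realization is solvable only if $c(t)=0$. If in addition $-y\notin P$, then $u^a=y$ for all $a\in\mathcal{I}$, and hence $c(t)=y$.

Let $u\in F_a$, and take $t$ from Lemma~\ref{lemB}(i). For $\varepsilon\in(0,1]$ we obtain the solutions
$$
(x,r,v,\tau)=\big(u/\varepsilon,\ 0,\ t,\ \varepsilon+\theta h_a(u)\big).
$$
Thus $P\times\{0\}\subseteq\Ss^\infty$. If $h_a(u)>0$, then for all small $\varepsilon$ the choice $\theta=1-\varepsilon/h_a(u)$ is admissible and keeps $\tau$ constant. Thus $U\times\{0\}\subseteq\Ssunb$.

Since $\Ss^\infty\subseteq\Ssker$, an element of $\Ss^\infty$ outside $P\times\{0\}$ can be scaled to $(-y,0)$ with $y\in P\cap\Sph$ and $-y\notin P$. Both $(y,0)$ and $(-y,0)$ would then lie in $\Ss^\infty$. By part (i), some realization with $\varepsilon=0$ and $B(t)y=0$ would be solvable, which contradicts $c(t)=y\neq0$. Hence $\Ss^\infty=P\times\{0\}$.

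It remains to show $y\in U$ whenever $\Ss$ contains a ray with direction $(y,0)$, where $y\in P\cap\Sph$. If $-y\in P$, this holds by assumption, so let $-y\notin P$. Along the ray, $r$, $v$ and $\tau$ are constant. Hence $t=v$ is constant, and $r=B(t)x$ gives $B(t)y=0$. Therefore $c(t)=y$, $\varepsilon>0$ and $x=y/\varepsilon$ at every point of the ray. So $\varepsilon$ varies while $\tau=\varepsilon+\theta\varphi(t)$ does not, which forces $\varphi(t)\neq0$. By \eqref{eqC}, there is $a$ with $y\in F_a$ and $h_a(y)>0$. That is, $y\in U$.
\qed
\end{proof}

For critical systems, the topology of the kernel alone can force unbounded directions.

\begin{corollary}
In a critical system, every path in $\Ssker\setminus\{0\}$ joining a vector to its negative passes through the direction of a line contained in $\Ss$.
\end{corollary}

\begin{proof}
The path is covered by the closed sets $\Ss^\infty$ and $-\Ss^\infty$, and it meets both. So it meets their intersection.
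\qed
\end{proof}

\subsection{Structures for which the kernel suffices}\label{ssStruct}

We turn to the question from~\cite{Hla20} of which classes tie $\Ssunb$ to $\Ssker$. A \emph{dependency structure} $\mathcal{D}$ is a list of matrices $(A^{(k)}\mid b^{(k)})$, $k=1,\dots,K$. A system \emph{has structure} $\mathcal{D}$ if it arises by choosing $A^{(0)}$, $b^{(0)}$ and $\ivr{p}$ arbitrarily and appending any number of exact, that is, parameter-free, equations.

Example~\ref{exBasic} shows that a failure at particular radii has to be tolerated. For $\rho>0$ we therefore write $\Ss(\rho)$, $\Ssunb(\rho)$ and $\Ssker(\rho)$ for the sets belonging to the box $[p^c-\rho p^\Delta,p^c+\rho p^\Delta]$. Put
$$
W(y)=\spn\{A^{(1)}y,\dots,A^{(K)}y\}.
$$
We say that $\mathcal{D}$ satisfies the \emph{range condition} if, for all $y\in\R^n$ and $k=1,\dots,K$,
$$
A^{(k)}y\neq0\quad\Rightarrow\quad\range(A^{(k)}\mid b^{(k)})\subseteq W(y).
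$$

\begin{theorem}\label{thmStruct}
For a dependency structure $\mathcal{D}$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\mathcal{D}$ satisfies the range condition.
\item In every system with structure $\mathcal{D}$, if $x\in\Ss$ and $A(p^*)y=0$ for some $p^*\in\inter\ivr{p}$, then $x+\alpha y\in\Ss$ whenever $|\alpha|$ is large enough.
\item For every system with structure $\mathcal{D}$ and all but finitely many $\rho>0$, if $\Ss(\rho)\neq\emptyset$, then $\Ssker(\rho)=\cl\Ssunb(\rho)$.
\item For every system with structure $\mathcal{D}$ and all but finitely many $\rho>0$, if $\Ss(\rho)$ is nonempty and bounded, then $\Ssker(\rho)=\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Exact equations add zero rows to $(A^{(k)}\mid b^{(k)})$, $k\geq1$, and this preserves the range condition. Let $A(p^0)x=b(p^0)$ with $p^0\in\ivr{p}$, and let $J=\{k\geq1\mmid A^{(k)}y\neq0\}$. Define $\tilde p_k=p^*_k$ for $k\in J$ and $\tilde p_k=p^0_k$ otherwise. Then $A(\tilde p)y=0$. For $\xi\in\R^J$ put
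$$
G\xi=\sum_{k\in J}\xi_kA^{(k)}y,\qquad H\xi=\sum_{k\in J}\xi_k(A^{(k)}x-b^{(k)}).
$$
The map $G$ is onto $W(y)$, so it has a right inverse $G^+\colon W(y)\to\R^J$. By the range condition, $H$ maps into $W(y)$. In particular,
$$
r:=A(\tilde p)x-b(\tilde p)=H(p^*_J-p^0_J)\in W(y).
$$
Extending $\xi$ by zeros, we have
$$
A(\tilde p+\xi)(x+\alpha y)-b(\tilde p+\xi)=r+(\alpha G+H)\xi.
$$
For large $|\alpha|$, the operator $\alpha I+HG^+$ on $W(y)$ is invertible, and the right-hand side vanishes for $\xi=-G^+(\alpha I+HG^+)^{-1}r$. This $\xi$ tends to $0$ as $|\alpha|\to\infty$. Since $\tilde p_k\in\inter\ivr{p}_k$ for $k\in J$, we eventually have $\tilde p+\xi\in\ivr{p}$.

(ii)$\Rightarrow$(iii). If $\Ss(\rho)\neq\emptyset$, then (ii) gives
\begin{align}\label{eqSandwich}
\bigcup_{0<\rho'<\rho}\Ssker(\rho')\subseteq\Ssunb(\rho)\subseteq\Ssker(\rho).
\end{align}
The set on the right is closed. Let $E$ be the set of those $\rho>0$ for which the union on the left is not dense in it. For each $\rho\in E$, some open ball with rational centre and radius meets $\Ssker(\rho)$ and avoids $\Ssker(\rho')$ for all $\rho'<\rho$. Different elements of $E$ receive different balls, so $E$ is countable. By (F1) it is semialgebraic, and hence it is finite.

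(iii)$\Rightarrow$(iv). A nonempty bounded set has no unbounded direction other than~$0$.

(iv)$\Rightarrow$(i). Suppose that the range condition fails for $y$ and, say, $k=1$. Then $A^{(1)}y\neq0$, and $g:=A^{(1)}x^0-b^{(1)}\notin W(y)$ for some $x^0$. Choose $w\perp W(y)$ with $w^Tg=1$, and choose $v$ with $v^TA^{(1)}y=1$. Put
$$
\beta_k=w^T(A^{(k)}x^0-b^{(k)}),\qquad\gamma_k=v^TA^{(k)}y,
$$
so that $\beta_1=\gamma_1=1$. Take $A^{(0)}=0$, $b^{(0)}=g$, $\ivr{p}_1=[-1,1]$ and $\ivr{p}_k=[-\eta,\eta]$ for $k\geq2$, where $\eta>0$ satisfies $4\eta\sum_k|\gamma_k-\beta_k|\leq1$. Append exact equations describing the line $x^0+\R y$.

Let $\rho\in[1,2]$. The choice $p=e_1$ shows $x^0\in\Ss(\rho)$, and $p=0$ shows $y\in\Ssker(\rho)$. Any solution has the form $x^0+\alpha y$ with
$$
\sum_kp_k(A^{(k)}x^0-b^{(k)})+\alpha\sum_kp_kA^{(k)}y=g.
$$
Multiplying by $w^T$ gives $\sum_kp_k\beta_k=1$, whence
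$$
\sum_kp_k\gamma_k=1+\sum_{k\geq2}p_k(\gamma_k-\beta_k)\geq\tfrac12.
$$
Multiplying by $v^T$ shows that $\alpha\sum_kp_k\gamma_k$ is bounded. Thus $\Ss(\rho)$ is nonempty and bounded for every $\rho\in[1,2]$, contrary to (iv).
\qed
\end{proof}

\begin{example}
The range condition is easy to check for the usual structures. Parameters occurring only on the right-hand side never violate it.
\begin{enumerate}[(a)]
\item It holds if every $(A^{(k)}\mid b^{(k)})$ has rank at most one. This covers ordinary interval systems and the first class, and so Theorem~\ref{thmStruct} supplies a valid form of \cite[Propositions~1 and~2]{Hla20}.
\item It holds for Toeplitz matrices with one parameter on each diagonal. For $w,y\neq0$, the numbers $w^TA^{(k)}y$ are the coefficients of a product of two nonzero polynomials. They cannot all vanish, so $W(y)=\R^m$. The same applies to Hankel matrices.
\item Consider symmetric matrices in which selected entries $a_{ij}=a_{ji}$ vary independently of one another and of $b$. The condition holds if and only if every uncertain off-diagonal entry $a_{ij}$ has uncertain $a_{ii}$ and $a_{jj}$. Indeed, if $y_i\neq0$, then $y_ie_i$ and $y_je_i+y_ie_j$ span the range of $e_ie_j^T+e_je_i^T$. If $a_{ii}$ is exact, then $e_i\notin W(e_i)$, and the condition fails at $y=e_i$. For the same reason it fails for skew-symmetric matrices with an uncertain pair $a_{ij}=-a_{ji}$.
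\end{enumerate}
\end{example}

\section{Extensions}\label{sAE}

Now split the parameters into universal and existential ones, $p=(p^\forall,p^\exists)$, and let $\mathcal{K}^\exists$ be the index set of the latter. Universal intervals may have zero width. As in \cite{Hla20,Pop12}, put
\begin{align*}
\Ssae&=\{x\mmid\forall p^\forall\in\ivr{p}^\forall\ \exists p^\exists\in\ivr{p}^\exists: A(p)x=b(p)\},\\
\Ssaeker&=\{y\mmid\forall p^\forall\in\ivr{p}^\forall\ \exists p^\exists\in\ivr{p}^\exists: A(p)y=0\},
\end{align*}
and let $\Ssaeunb$ be the set of unbounded directions of $\Ssae$.

We use a familiar reduction. For fixed $x$ or $y$, the values $p^\forall$ that admit a suitable $p^\exists$ form a convex set, so only the vertices of $\ivr{p}^\forall$ matter. Hence $\Ssae$ and $\Ssaeker$ are the intersections of the solution sets and of the kernels of finitely many \emph{vertex systems}. Stacking these systems, each with its own copy of $p^\exists$, gives a system \eqref{sys} with solution set $\Ssae$ and kernel $\Ssaeker$. Consequently, Theorems~\ref{thmShape} and~\ref{thmTriple} hold verbatim for AE solutions.

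In the rest of this section a dependency structure includes the quantifiers, and $\rho$ scales the existential radii only.

\begin{theorem}\label{thmAE}
The matrices $(A^{(k)}\mid b^{(k)})$, $k\in\mathcal{K}^\exists$, satisfy the range condition if and only if, for every AE system with the given structure and all but finitely many $\rho>0$,
$$
\Ssae(\rho)\neq\emptyset\quad\Rightarrow\quad\Ssaeker(\rho)=\cl\Ssaeunb(\rho).
$$
\end{theorem}

\begin{proof}
``Only if.'' Let $x\in\Ssae(\rho)$ and $y\in\Ssaeker(\rho')$ with $\rho'<\rho$. Applying Theorem~\ref{thmStruct}(ii) to each of the finitely many vertex systems, we get $x+\alpha y\in\Ssae(\rho)$ for all large $\alpha$. So \eqref{eqSandwich} holds for the AE sets. The argument following \eqref{eqSandwich} applies unchanged, since the sets $\Ssaeker(\rho)$ are closed and form a semialgebraic family.

``If.'' Fix the universal parameters at zero and use Theorem~\ref{thmStruct}.
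\qed
\end{proof}

\subsection{Parametric tolerable solution set}

The tolerable case of \cite{Hla20} is the one in which no existential parameter enters the matrix. It turns out to be the only case in which equality holds for all data, with no closure and no exceptional radii. Sufficiency below is \cite[Theorem~7]{Hla20}, and we include a short proof.

\begin{theorem}\label{thmTol}
Every AE system with a given structure and with $\Ssae\neq\emptyset$ satisfies $\Ssaeunb=\Ssaeker$ if and only if $A^{(k)}=0$ for all $k\in\mathcal{K}^\exists$.
\end{theorem}

\begin{proof}
``If.'' Each $y\in\Ssaeker$ satisfies $A(p)y=0$ for all $p\in\ivr{p}$. So $x+\alpha y$ solves the same realizations as $x$. The inclusion $\Ssaeunb\subseteq\Ssaeker$ always holds.

``Only if.'' Suppose that $1\in\mathcal{K}^\exists$ and $v^TA^{(1)}y=1$ for some $v,y$. Fix the universal parameters at zero. For $k\in\mathcal{K}^\exists$, take $\ivr{p}_k=[0,1]$ if $v^TA^{(k)}y\geq0$, and $\ivr{p}_k=[-1,0]$ otherwise. Put $A^{(0)}=0$ and $b^{(0)}=\kappa A^{(1)}y-b^{(1)}$, with $\kappa$ so large that $v^Tb(p)>0$ on $\ivr{p}$. Append exact equations describing the line $\R y$.

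The choice $p=e_1$ shows $\kappa y\in\Ssae$, and $p=0$ shows $-y\in\Ssaeker$. Every solution $\alpha y$ satisfies $\alpha\,v^TA(p)y=v^Tb(p)>0$ with $v^TA(p)y\geq0$, so $\alpha>0$. Thus $-y\notin\Ssaeunb$.
\qed
\end{proof}

\section{Conclusion}

With the number of equations unrestricted, linear dependencies produce exactly the closed semialgebraic sets, and the unbounded directions may be any semialgebraic subcone of the kernel. The kernel becomes informative under additional assumptions. For critical square systems it equals the asymptotic cone up to sign. For structures satisfying the range condition, and only for these, it is the closure of the unbounded directions of every solvable system, apart from finitely many scalings of the radii.

Several questions remain. We have not tried to minimize the size of the realizing systems. Theorem~\ref{thmSquare} does not cover square systems that are singular inside the box or lose rank two or more. Finally, the necessity proofs in Theorems~\ref{thmStruct}--\ref{thmTol} append exact equations, and it would be of interest to classify the structures when the number of equations is fixed.

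\begin{thebibliography}{99}

\bibitem{AKM98}
G.~Alefeld, V.~Kreinovich, and G.~Mayer.
The shape of the solution set for systems of interval linear equations with dependent coefficients.
{\em Math. Nachr.}, 192:23--36, 1998.

\bibitem{AKM03}
G.~Alefeld, V.~Kreinovich, and G.~Mayer.
On the solution sets of particular classes of linear interval systems.
{\em J. Comput. Appl. Math.}, 152(1-2):1--15, 2003.

\bibitem{AKMH01}
G.~Alefeld, V.~Kreinovich, G.~Mayer, and M.~Huth.
A comment on the shape of the solution set for systems of interval linear equations with dependent coefficients.
{\em Reliab. Comput.}, 7(3):275--277, 2001.

\bibitem{Bal98}
E.~Balas.
Disjunctive programming: Properties of the convex hull of feasible points.
{\em Discrete Appl. Math.}, 89:3--44, 1998.

\bibitem{BCR98}
J.~Bochnak, M.~Coste, and M.-F.~Roy.
{\em Real Algebraic Geometry}.
Springer, Berlin, 1998.

\bibitem{Hla08}
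M.~Hlad\'{\i}k.
Description of symmetric and skew-symmetric solution set.
{\em SIAM J. Matrix Anal. Appl.}, 30(2):509--521, 2008.

\bibitem{Hla12}
M.~Hlad\'{\i}k.
Enclosures for the solution set of parametric interval linear systems.
{\em Int. J. Appl. Math. Comput. Sci.}, 22(3):561--574, 2012.

\bibitem{Hla20}
M.~Hlad\'{\i}k.
On unbounded directions of linear interval parametric systems and their extensions to AE solutions.
arXiv:2002.07661, 2020.

\bibitem{Jan97}
C.~Jansson.
Calculation of exact bounds for the solution set of linear interval systems.
{\em Linear Algebra Appl.}, 251:321--340, 1997.

\bibitem{OetPra64}
W.~Oettli and W.~Prager.
Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides.
{\em Numer. Math.}, 6:405--409, 1964.

\bibitem{Pop09}
E.~D. Popova.
Explicit characterization of a class of parametric solution sets.
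{\em C. R. Acad. Bulgare Sci.}, 62(10):1207--1216, 2009.

\bibitem{Pop12}
E.~D. Popova.
Explicit description of AE solution sets for parametric linear systems.
{\em SIAM J. Matrix Anal. Appl.}, 33(4):1172--1189, 2012.

\bibitem{Pop14}
E.~D. Popova.
Improved enclosure for some parametric solution sets with linear shape.
{\em Comput. Math. Appl.}, 68(9):994--1005, 2014.

\bibitem{Pop15}
E.~D. Popova.
On the unbounded parametric tolerable solution set.
{\em Numer. Algorithms}, 69(1):169--182, 2015.

\bibitem{Sha05}
I.~A. Sharaya.
On unbounded tolerable solution sets.
{\em Reliab. Comput.}, 11(5):425--432, 2005.

\bibitem{SheTun92}
H.~D. Sherali and C.~H. Tuncbilek.
A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique.
{\em J. Global Optim.}, 2:101--112, 1992.

\end{thebibliography}

\end{document}
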